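\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prob}{Problem}[section]
\newtheorem{algo}{Algorithm}[section]
\newtheorem{assum}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\prox}{\mathrm{prox}}

\begin{document}

\begin{center}
{\large\bf Random Order Can Destroy the Convergence of Projected Proximal and Subgradient Algorithms on Semialgebraic Convex Problems}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:}
Random projected proximal and subgradient algorithms project onto one randomly selected constraint set per iteration. We ask whether the randomness of the selection can itself prevent convergence when the constraints are not linearly regular. For semialgebraic convex problems with Lipschitz objective functions and a bounded solution set, every periodic order on a periodic network makes all users converge to one solution. This holds for all nonincreasing step sizes that are square summable but not summable. Random order behaves differently. For each $s\in(1/2,1)$, we give a linear objective function and three explicit semialgebraic convex sets in $\R^4$ for which, with step sizes $(k+1)^{-s}$, the iterates almost surely accumulate at every point of a segment. The same problem defeats both independent sampling and random reshuffling. The iterates do not converge in law, and their arithmetic means do not converge either. The construction extends to every admissible step size sequence that fails to lie in $\ell^\sigma$ for some $\sigma>1$, and for the remaining sequences no such example exists.

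\medskip
\noindent{\bf Keywords:} almost sure convergence, cyclic order, distributed nonsmooth convex optimization, random projection algorithm, random reshuffling, semialgebraic set

\noindent{\bf Mathematics Subject Classification:} 90C15, 90C25, 14P10

\section{Introduction}\label{sec:1}

Consider a network of users who want to minimize the sum of their private convex functions over the intersection of their private constraint sets. Each constraint set is often an intersection of many simple sets, and a user can afford to project onto only one of them at a time. Iiduka \cite{iiduka} proposed two algorithms for this situation. Each user averages its neighbors' estimates, takes a proximal or subgradient step, and projects onto one of its simple sets, drawn at random. Theorems 3.1 and 4.1 in \cite{iiduka} state that all estimates converge almost surely to a common solution if the step sizes satisfy $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$.

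Those theorems assume linear regularity: the distance to the feasible set is bounded by a multiple of the root mean square distance to the sampled set. This assumption comes from \cite{lee,nedic}, and linear error bounds remain standard in later work \cite{bianchi,chak,patrascu}. Under linear regularity, random and cyclic selection both give convergence \cite{wang}. The assumption can fail for very simple sets, such as two tangent balls. This paper studies the following question.
\begin{quote}
{\em Without regularity, can drawing the constraints at random make the algorithms fail on a problem that they solve in every fixed cyclic order?}
\end{quote}

We work with semialgebraic data. General convex sets can have oscillations built into their boundaries at infinitely many scales, and this already defeats deterministic methods \cite{bolte,cominetti}. Semialgebraic sets admit no such oscillations, so they isolate the effect of the order. They also satisfy H\"older error bounds, which Borwein, Li, and Yao \cite{borwein} used to analyze cyclic projections without an objective function. When an objective function is present, the usual way to prove convergence of a penalty-type method to a single point is the summability condition of Attouch and Czarnecki \cite{ac}, which restricts the step sizes according to the error bound. Xu and Roshchina \cite{xu} obtain convergence of the whole sequence for deterministic projection schemes under additional hypotheses such as strict convexity. We know of no earlier result that separates random from cyclic order for these algorithms.

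The main contribution is Theorem \ref{thm:random}, which gives a semialgebraic problem with one user and three sets on which random order fails almost surely. It covers independent sampling, random reshuffling, and even a cyclic order in which each sweep is reshuffled with an arbitrarily small fixed probability. The mechanism is as follows. A random order contains arbitrarily long stretches in which the iterate bounces between two of the sets. After $N$ bounces these sets begin to push it along the solution set in opposite directions, and the set that pushes first wins on average. The parity of $N$ decides which set that is. Since $N$ grows like $\log(1/\alpha_k)$, the drift reverses infinitely often. A comparable parity effect appears in Ziliotto's counterexample for repeated games \cite{ziliotto}. To average the drift we use Gordin's martingale decomposition \cite{gordin}, as is customary in stochastic approximation \cite{bmp}.

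The second contribution, Theorem \ref{thm:periodic}, shows that randomness is the cause. In periodic order, both distributed algorithms converge on semialgebraic problems with no regularity assumption and no Attouch--Czarnecki condition. The proof follows a path of finite length, an idea that goes back at least to Attouch and Cominetti \cite{acom}. Here the path consists of cycles of projections, which in general minimize no potential \cite{bcc}, so we build a gap function around each cycle.

Section \ref{sec:2} states the problem and collects estimates that hold for all orders. Section \ref{sec:3} treats random order, Section \ref{sec:4} treats periodic order, and Section \ref{sec:5} concludes.

\section{Preliminaries}\label{sec:2}
\subsection{Definitions and propositions}

We write $P_S$ for the metric projection onto a closed convex set $S$ and $\dd(\cdot,S)$ for the distance to $S$. For a proper, closed, convex function $\varphi$, the Moreau envelope is $\hat\varphi(r):=\min_y\{\varphi(y)+\|y-r\|^2/2\}$, and $\prox_\varphi(r)$ is the minimizer. The envelope is convex, with gradient $r-\prox_\varphi(r)$ \cite{bc}. The letters $c$ and $C$ denote positive constants that do not depend on the iteration index and may change from line to line.

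\begin{prop}\label{prop:prox}
Suppose that $\varphi\geq0=\varphi(0)$, and put $r^+:=\prox_\varphi(r)$. Then, for all $r$ and $e$,
\begin{enumerate}
\item[{\em(i)}] $\|r^+-r\|^2\le2\hat\varphi(r)$ and $\hat\varphi(e)\le2\hat\varphi(r)+\|r-e\|^2$;
\item[{\em(ii)}] $\|r^+-e\|^2\le\|r-e\|^2+2\hat\varphi(e)$;
\item[{\em(iii)}] $\|r^+\|^2\le\|r\|^2-2\hat\varphi(r)$.
\end{enumerate}
\end{prop}

\begin{proof}
Part (i) follows from $\varphi\ge0$, with $r^+$ as a competitor in the definition of $\hat\varphi(e)$. Convexity of $\hat\varphi$ gives $\|r^+-e\|^2\le\|r-e\|^2+2\hat\varphi(e)-2\hat\varphi(r)+\|r^+-r\|^2$, and (ii) follows from (i). Part (iii) is a rearrangement of the subgradient inequality $\varphi(r^+)\le\varphi(0)+\langle r-r^+,r^+\rangle$.
\end{proof}

A set is {\em semialgebraic} if it is a finite union of sets defined by finitely many real polynomial equations and inequalities. A map is semialgebraic if its graph is.

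\begin{prop}[\cite{bcr,dries}]\label{prop:sa}
\begin{enumerate}
\item[{\em(i)}] A set defined by a first-order formula in semialgebraic data is semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection.
\item[{\em(ii)}] The coordinates of a bounded semialgebraic curve $z\colon(0,\bar\alpha]\to\R^d$ are monotone near $0$. Hence $\sum_n\|z(\beta_{n+1})-z(\beta_n)\|<\infty$ whenever $\beta_n\downarrow0$.
\item[{\em(iii)}] If $g,h\ge0$ are continuous semialgebraic functions with the same zeros on a compact semialgebraic set, then $g\le Ch^\gamma$ on that set for some $\gamma\in(0,1]$.
\end{enumerate}
\end{prop}

We also use two standard probabilistic facts. An $L^2$-bounded martingale converges almost surely. So does a nonnegative adapted sequence $(Y_n)$ such that $\E[Y_{n+1}|\mathcal F_n]\le Y_n+\epsilon_n$ with $\epsilon_n\ge0$ summable \cite{rs}.

\subsection{Main problem and assumptions}

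Each user $i\in V:=\{1,\dots,m\}$ has a convex, Lipschitz continuous function $f_i\colon\R^d\to\R$ and finitely many closed convex sets $X_i^j$ $(j\in I_i)$.

\begin{prob}\label{prob:1}
Minimize $f:=\sum_{i\in V}f_i$ over $X:=\bigcap_{i\in V}\bigcap_{j\in I_i}X_i^j$, where the solution set $X^\star$ is assumed to be nonempty and bounded.
\end{prob}

The optimal value is denoted by $f^\star$. The problem is called semialgebraic if all $f_i$ and $X_i^j$ are. The two algorithms of \cite{iiduka} can be stated together.

\begin{algo}\label{algo}
Fix arbitrary points $x_i(0)\in\R^d$. At time $k$, user $i$ selects $\Omega_i(k)\in I_i$ and computes
\[
v_i(k):=\sum_{j\in V}w_{ij}(k)x_j(k),\qquad
x_i(k+1):=P_{X_i^{\Omega_i(k)}}\big(v_i(k)-\alpha_kg_i(k)\big).
\]
In the proximal version, $g_i(k)$ is defined by $v_i(k)-\alpha_kg_i(k)=\prox_{\alpha_kf_i}(v_i(k))$. In the subgradient version, $g_i(k)\in\partial f_i(v_i(k))$.
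\end{algo}

Let $\mathcal F_k$ be generated by the selections made before time $k$. The subgradients $g_i(k)$ are taken to be $\mathcal F_k$-measurable. The following assumptions are in force throughout.

\begin{assum}\label{as:step}
The sequence $(\alpha_k)\subset(0,\infty)$ is nonincreasing and satisfies {\em(C1)} $\sum_k\alpha_k=\infty$ and {\em(C2)} $\sum_k\alpha_k^2<\infty$.
\end{assum}

\begin{assum}\label{as:net}
There exist $w,p_0>0$ and an integer $Q\geq1$ with the following properties.
\begin{enumerate}
\item[{\em(i)}] The matrices $W(k)=(w_{ij}(k))$ are deterministic and doubly stochastic. Their diagonal entries and all their nonzero entries are at least $w$.
\item[{\em(ii)}] The union of any $Q$ consecutive edge sets $E(k):=\{(i,j)\colon w_{ij}(k)>0\}$ is strongly connected.
\item[{\em(iii)}] For all $n$, $i$, and $j\in I_i$, the conditional probability given $\mathcal F_{nQ}$ that $\Omega_i(k)=j$ for some $k\in[nQ,(n+1)Q)$ is at least $p_0$.
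\end{enumerate}
\end{assum}

For large $Q$, condition (iii) holds for independent sampling with positive probabilities, for random reshuffling, and for periodic orders that use every index. Linear regularity \cite[Assumption 2.4]{iiduka} is not assumed.

\subsection{Estimates common to all orders}

Bold letters denote vectors $\bm x=(x_i)_{i\in V}\in\R^{dm}$. Let $\Delta:=\{(x,\dots,x)\colon x\in\R^d\}$, and let $Z,Z^\star\subset\Delta$ be the copies of $X,X^\star$. Put $D(\bm x):=\dd(\bm x,Z^\star)$ and
\begin{gather*}
F(\bm x):=\sum_if_i(x_i),\qquad
\Gamma_k(\bm x):=\sum_{(i,j)\in E(k)}\|x_i-x_j\|^2,\\
\psi(\bm x):=\dd(\bm x,\Delta)^2+\max_{i,j}\dd(x_i,X_i^j)^2 .
\end{gather*}
Let $M$ be a Lipschitz constant of $F$. In both versions of the algorithm, $\|\bm g(k)\|\le M$ and
\begin{equation}\label{eq:sub}
\langle\bm g(k),\bm y-\bm v(k)\rangle\le F(\bm y)-F(\bm v(k))+M^2\alpha_k\quad(\bm y\in\R^{dm}).
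\end{equation}
The identity $\|\sum_jw_{ij}x_j\|^2=\sum_jw_{ij}\|x_j\|^2-\frac12\sum_{j,l}w_{ij}w_{il}\|x_j-x_l\|^2$ gives, for $\bm e\in\Delta$,
\begin{equation}\label{eq:W}
\|W(k)\bm x-\bm e\|^2\le\|\bm x-\bm e\|^2-w^2\Gamma_k(\bm x),\qquad\|W(k)\bm x-\bm x\|^2\le\Gamma_k(\bm x).
\end{equation}
Since projections are nonexpansive,
\begin{equation}\label{eq:up}
\|\bm x(k+1)-\bm z\|\le\|\bm x(k)-\bm z\|+M\alpha_k\quad(\bm z\in Z^\star).
\end{equation}
The convex function $\max\{\psi,F-f^\star\}$ vanishes on $Z^\star$ and is positive on each compact set $\{D=\epsilon\}$, $\epsilon>0$. By convexity along the segment from $P_{Z^\star}(\bm x)$ to $\bm x$, there is $\theta=\theta(\epsilon)>0$ such that
\begin{equation}\label{eq:growth}
\max\{\psi(\bm x),F(\bm x)-f^\star\}\ge\theta D(\bm x)\quad\text{whenever }D(\bm x)\ge\epsilon .
\end{equation}

We call $\{nQ,\dots,(n+1)Q-1\}$ {\em block} $n$. Let $A_n$ be the sum of the $\alpha_k$ over block $n$, and put $\bm y_n:=\bm x(nQ)$. Let $\iota_n$ be the indicator of the event that a fixed maximizer $(i,j)$ in the definition of $\psi(\bm y_n)$ is selected during block $n$. Then $\E[\iota_n|\mathcal F_{nQ}]\ge p_0$.

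\begin{lem}\label{lem:block}
For arbitrary positive step sizes and all $\bm z\in Z^\star$,
\[
\|\bm y_{n+1}-\bm z\|^2\le\|\bm y_n-\bm z\|^2-c\,\iota_n\psi(\bm y_n)-2A_n(F(\bm y_n)-f^\star)+CA_n^2,
\]
where $c$ and $C$ depend only on $m$, $w$, $Q$, and $M$.
\end{lem}

\begin{proof}
Let $R_n$ be the sum of $\Gamma_k(\bm x(k))+\|\bm x(k+1)-\bm v(k)\|^2$ over block $n$. By \eqref{eq:W}, the points $\bm v(k)$ and $\bm x(k+1)$ of the block lie within $C\sqrt{R_n}$ of $\bm y_n$. Connectivity then gives $\dd(\bm y_n,\Delta)^2\le CR_n$. Since $x_i(k+1)\in X_i^{\Omega_i(k)}$, we also have $\iota_n\psi(\bm y_n)\le CR_n$. Firm nonexpansivity of the projections yields
\[
\|\bm x(k+1)-\bm z\|^2\le\|\bm v(k)-\bm z\|^2-\|\bm x(k+1)-\bm v(k)\|^2+2\alpha_k\langle\bm g(k),\bm z-\bm x(k+1)\rangle .
\]
By \eqref{eq:sub}, the inner product is at most $f^\star-F(\bm y_n)+C\sqrt{R_n}+M^2\alpha_k$. Apply \eqref{eq:W} and sum over the block. This produces the terms $-w^2R_n+CA_n\sqrt{R_n}$, whose sum is at most $-w^2R_n/2+CA_n^2$.
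\end{proof}

The next proposition uses standard arguments and marks the limits of any counterexample. Part (ii) is an instance of the method of \cite{ac}.

\begin{prop}\label{prop:basic}
\begin{enumerate}
\item[{\em(i)}] Almost surely, $D(\bm x(k))\to0$.
\item[{\em(ii)}] If Problem \ref{prob:1} is semialgebraic and $\sum_k\alpha_k^\sigma<\infty$ for all $\sigma>1$, then $\bm x(k)$ converges almost surely to a point of $Z^\star$.
\end{enumerate}
\end{prop}

\begin{proof}
(i) Fix $\epsilon>0$ and put $D_n:=D(\bm y_n)$. If $D_n\ge\epsilon$, Lemma \ref{lem:block} gives
\[
D_{n+1}-D_n\le\frac{D_{n+1}^2-D_n^2}{2D_n}\le-c\,\iota_n\frac{\psi(\bm y_n)}{D_n}-A_n\frac{F(\bm y_n)-f^\star}{D_n}+\frac{CA_n^2}{\epsilon}.
\]
If $F(\bm y_n)-f^\star\ge\theta D_n$, the first two terms sum to at most $-\theta A_n$. Otherwise $\psi(\bm y_n)\ge\theta D_n$ by \eqref{eq:growth}, and for large $n$ they sum to at most $(M-K\iota_n)A_n$, where $K:=(M+\theta)/p_0$. Define $\epsilon_n$ as $CA_n^2/\epsilon$, plus $KA_n(\E[\iota_n|\mathcal F_{nQ}]-\iota_n)$ when the second case occurs. Then $D_{n+1}\le D_n-\theta A_n+\epsilon_n$ whenever $D_n\ge\epsilon$ and $n$ is large, and $\sum_n\epsilon_n$ converges almost surely by (C2).

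By (C1), $D_n<\epsilon$ infinitely often. By \eqref{eq:up}, a late excursion above $\epsilon$ starts below $\epsilon+o(1)$, and it gains only $o(1)$ because $\sum_n\epsilon_n$ converges. Thus $\limsup_nD_n\le\epsilon$. Now let $\epsilon\downarrow0$ and use \eqref{eq:up} inside the blocks.

(ii) Proposition \ref{prop:sa}(iii) gives $F-f^\star\ge-M\dd(\cdot,Z)\ge-C\psi^{\gamma/2}$ on $\{D\le1\}$ for some $\gamma\in(0,1]$. By Young's inequality, $cp_0\psi+2A_n(F-f^\star)\ge-CA_n^{2/(2-\gamma)}$ there. On $\{D\ge1\}$ the left-hand side is nonnegative for large $n$, by \eqref{eq:growth}. Taking conditional expectations in Lemma \ref{lem:block} shows that, almost surely, $\|\bm y_n-\bm z\|$ converges for all $\bm z$ in a countable dense subset of $Z^\star$, and hence for all $\bm z\in Z^\star$. By (i), we may take $\bm z$ to be a cluster point of $(\bm y_n)$. Then $\bm y_n\to\bm z$, and $\bm x(k)\to\bm z$ by \eqref{eq:up}.
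\end{proof}

\section{Nonconvergence in random order}\label{sec:3}

This section has one user and three sets, indexed by $0,1,2$, and we drop the user index. Let $p\in(0,1/6]$. We call the order {\em $p$-random} if the words $\Omega(3n)\Omega(3n+1)\Omega(3n+2)$ are independent and identically distributed and each of the six permutations of $012$ has probability at least $p$. Uniform independent sampling is $1/27$-random, and random reshuffling is $1/6$-random. Independent sampling with any fixed positive probabilities, as in \cite{iiduka}, is $p$-random for some $p$. Assumption \ref{as:net} holds with $Q=3$.

Fix rational numbers $b>a>1$ and real numbers $\tau,\lambda\in(0,1/2)$, and put $\kappa:=\sqrt{1-\lambda^2}$. Write points of $\R^4$ as $x=(\xi,y)$, where $\xi=(t,u)$ and $y=(y^1,y^2)$. Let $B:=[-\tau,\tau]\times[0,1]$ and
\[
\begin{array}{lll}
e_0:=(1,0),&K_0:=\R^2,&h_0(\xi):=u^a,\\
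e_1:=(\kappa,\lambda),&K_1:=\R e_1,&h_1(\xi):=u^b(1+t)^{1-b},\\
e_2:=(0,1),&K_2:=\R e_2,&h_2(\xi):=u^b(1-t)^{1-b}.
\end{array}
\]

\begin{prob}\label{prob:ex}
Minimize $f(x):=-u$ over $X^0\cap X^1\cap X^2$, where
\[
X^j:=\{(\xi,y)\in B\times K_j\colon\langle e_j,y\rangle\ge h_j(\xi)\}.
\]
\end{prob}

The functions $h_1$ and $h_2$ are perspectives of $u^b$, so the sets are closed, convex, and semialgebraic. Since $K_1\cap K_2=\{0\}$, we have $X=X^\star=[-\tau,\tau]\times\{(0,0,0)\}$. Both versions of Algorithm \ref{algo} reduce to
\begin{equation}\label{eq:it}
x(k+1)=P_{X^{\Omega(k)}}\big(x(k)+\alpha_k(0,1,0,0)\big).
\end{equation}

\begin{thm}\label{thm:random}
Suppose that $\sum_k\alpha_k^\sigma=\infty$ for some $\sigma>1$. Let $p\in(0,1/6]$, and choose rational numbers $b>a>1$ with
\[
q:=\frac{3b-a}{2a-1}<\sigma .
\]
Then there exist $\tau$ and $\lambda$ such that, for every $p$-random order and every initial point, the sequence \eqref{eq:it} has the following properties.
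\begin{enumerate}
\item[{\em(i)}] Almost surely, its set of cluster points is the whole segment $X^\star$.
\item[{\em(ii)}] It does not converge in law.
\end{enumerate}
If $\alpha_k=\alpha_0(k+1)^{-s}$ with $s\in(1/2,1)$ and $\sigma=1/s$, then all sufficiently small $\tau$ and $\lambda$ work, and the means $k^{-1}\sum_{l<k}x(l)$ also almost surely fail to converge.
\end{thm}

Suitable exponents always exist, since $q\to1$ when $b=a+1\to\infty$. For $s=2/3$, one may take $a=5$ and $b=6$. Together with Proposition \ref{prop:basic}(ii), the theorem gives an exact criterion.

\begin{cor}\label{cor}
For independent sampling, and likewise for random reshuffling, Algorithm \ref{algo} converges almost surely on every semialgebraic instance of Problem \ref{prob:1} if and only if $\sum_k\alpha_k^\sigma<\infty$ for all $\sigma>1$.
\end{cor}

\subsection{Proof of Theorem \ref{thm:random}}

Extend the independent sequence of words to all $n\in\mathbb Z$. Call time $k$ a {\em reset} if $\Omega(k-1)=0$ and $\Omega(k)=1$. A {\em run} starts at a reset and ends just before the next one. Call $k$ a {\em switch} if it is not a reset, $\Omega(k)\ne0$, and $\Omega(k)$ differs from the last nonzero letter before it. The $\nu$th switch of a run has {\em level} $\nu$. Switches of odd level carry the letter $2$, and those of even level carry the letter $1$. Let $\pi_\nu$ be the expected number of switches of level $\nu$ in one block.

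The first lemma depends only on the order. Its last inequality measures the advantage of the set that pushes first.

\begin{lem}\label{lem:words}
For all $N\ge1$,
\[
\pi_N\ge p^{N+1},\qquad\sum_{\nu\ge N}\pi_\nu\le\frac4p\,\pi_N,\qquad\sum_{\nu\ge N}(-1)^{\nu-N}\pi_\nu\ge p^2\pi_N .
\]
\end{lem}

\begin{proof}
If the word $201$ is followed by $\lceil N/2\rceil$ copies of $021$, the last copy contains a switch of level $N$. This proves the first inequality.

Let $H_k$ be the event that $k$ is a switch of level $N$, and let $L_k$ be the number of switches in the run containing $k$. For $\nu\ge N$,
\[
\pi_\nu=\sum_{k=0}^2\Pr\{H_k,\ L_k\ge\nu\},
\]
because, by the ergodic theorem, both sides equal the limiting number per block of runs with at least $\nu$ switches. The two sums in the lemma therefore equal
\[
\sum_{k=0}^2\E[1_{H_k}(L_k-N+1)]\quad\text{and}\quad\sum_{k=0}^2\Pr\{H_k,\ L_k-N\text{ is even}\}.
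\]
Condition on the letters up to time $2$, and suppose that $H_k$ occurs. The run ends at the latest in the next block equal to $201$. Hence $L_k-N+1$ has conditional mean at most $3+3/p\le4/p$.

If a reset occurs in $(k,2]$, then $k=0$ and $\Omega(1)\Omega(2)=01$, so $L_k=N$. Otherwise, the continuation $201$ ends the run with $L_k$ odd, and the continuation $210\,120$ ends it with $L_k$ even. In all cases, $L_k-N$ is even with conditional probability at least $p^2$.
\end{proof}

Next we freeze $\xi\in B$ and let only $y$ move. The projections onto the slices of the three sets are
\[
\Pi_0^\xi(y)=(\max\{y^1,h_0(\xi)\},y^2),\qquad\Pi_j^\xi(y)=\max\{\langle e_j,y\rangle,h_j(\xi)\}e_j\quad(j=1,2).
\]
They preserve the quadrant $\R_+^2$. Consider the norm $|y|_*:=\max\{|y^1|,\kappa|y^2|/\lambda\}$. Since $|\langle e_1,y\rangle|\le|y|_*/\kappa$, $|e_1|_*=\kappa$, and $|e_2|_*=\kappa/\lambda$,
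\begin{equation}\label{eq:star}
|\Pi_j^\xi(y)-\Pi_j^{\xi'}(y')|_*\le\max\{|y-y'|_*,\ \delta_0,\ \delta_1,\ \delta_2/\lambda\},
\end{equation}
where $\delta_i:=|h_i(\xi)-h_i(\xi')|$. Taking $\xi'=(t,0)$ and $y'=0$ shows that orbits starting at $0$ satisfy $|y|_*\le\max\{h_0,h_1,h_2/\lambda\}$.

Every permutation of $012$ contains one of the factors $12$, $102$, $21$, $201$. The composition of the maps $\Pi_j^\xi$ along each of these factors is $\lambda$-Lipschitz in the Euclidean norm. Consequently, almost surely,
\[
Y_k(\xi):=\lim_{r\to\infty}\Pi^\xi_{\Omega(k-1)}\circ\dots\circ\Pi^\xi_{\Omega(-r)}(0)\in\R^2_+
\]
exists for all $k$ and $\xi$, and $Y_{k+1}=\Pi_{\Omega(k)}^\xi(Y_k)$. This process is stationary under shifts by one block. By \eqref{eq:star}, it is Lipschitz in $\xi$ with a deterministic constant. Define
\begin{gather*}
\mu_k(\xi):=\max\{0,\ h_{\Omega(k)}(\xi)-\langle e_{\Omega(k)},Y_k(\xi)\rangle\},\\
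S_n(\xi):=\sum_{k=3n}^{3n+2}\mu_k(\xi)\nabla h_{\Omega(k)}(\xi),\qquad(T(\xi),U(\xi)):=\E[S_0(\xi)].
\end{gather*}
The functions $T$ and $U$ are continuous. Informally, $-(T,U)$ is the mean displacement of $\xi$ that the projections of one block would cause.

Since $b>a$, there is $u_0\in(0,1]$ such that $\max\{h_1,h_2/\lambda\}\le u^a$ and $\|\nabla h_j\|\le au^{a-1}$ for $u\le u_0$. For such $u$ we have $|Y_k|_*\le u^a$, $\mu_k\le u^a$, and
\begin{equation}\label{eq:U}
pa\,u^{2a-1}\le U(\xi)\le3a\,u^{2a-1}.
\end{equation}
For the lower bound, note that all $\partial_uh_j$ are nonnegative and that $\mu_k=u^a$ at the middle letter of the word $201$.

From now on, put $\varepsilon:=p^3/24$ and require
\begin{equation}\label{eq:small}
(1+t)^{1-b},\,(1+t)^{-b}\in[1-\varepsilon,1+\varepsilon]\ \text{ for }|t|\le\tau,\qquad\lambda^{1/4}\le\varepsilon/2 .
\end{equation}
The following lemma shows that $T$ changes sign infinitely often as $u\downarrow0$, although all the data are semialgebraic.

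\begin{lem}\label{lem:force}
Let $\xi=(t,u)\in B$ with $0<u\le u_0$, and suppose that, for an integer $N\ge1$,
\begin{equation}\label{eq:phase}
\lambda^{N-1/4}\le u^{b-a}\le\lambda^{N-3/4}.
\end{equation}
Then $(-1)^{N+1}T(\xi)\ge\frac12(b-1)p^4u^{3b-a}$.
\end{lem}

\begin{proof}
From \eqref{eq:small}, \eqref{eq:phase}, and $\kappa\geq1/2$, we have, for $j=1,2$,
\begin{equation}\label{eq:scales}
(1-\varepsilon)u^b\le h_j(\xi)\le(1+\varepsilon)u^b\le\lambda^{N-1}\kappa u^a,\qquad\lambda^Nu^a/\kappa\le\varepsilon u^b .
\end{equation}
We follow one run. At its reset $k$, the first coordinate of $Y_k$ equals $u^a$, so $\ell_0:=\langle e_1,Y_k\rangle\in[\kappa u^a,u^a/\kappa]$. By \eqref{eq:scales}, $\mu_k=0$ and $Y_{k+1}=\ell_0e_1$.

The letter $0$ changes only $y^1$, and this change is erased by the letter $2$. Within the run, a letter $0$ is never followed by a letter $1$. Hence a nonzero letter that is neither a reset nor a switch has $\mu_k=0$ and reproduces the state left by the previous nonzero letter. At the switch of level $\nu$, with letter $j$, we therefore have
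\[
Y_{k+1}=\ell_\nu e_j,\qquad\ell_\nu:=\max\{\lambda\ell_{\nu-1},h_j(\xi)\},\qquad\mu_k=\ell_\nu-\lambda\ell_{\nu-1}.
\]
By \eqref{eq:scales}, $\ell_\nu=\lambda^\nu\ell_0$ and $\mu_k=0$ for $\nu<N$. For $\nu\ge N$, induction using \eqref{eq:scales} and $\lambda(1+\varepsilon)\le\varepsilon$ gives $\lambda\ell_{\nu-1}\le\varepsilon u^b$ and $\ell_\nu=h_j(\xi)$. Thus $\mu_k/u^b\in[1-2\varepsilon,1+\varepsilon]$ at these switches.

Now $\partial_th_0=0$, $\partial_th_1=-(b-1)u^b(1+t)^{-b}$, and $\partial_th_2=(b-1)u^b(1-t)^{-b}$. Only switches of level $\nu\ge N$ contribute to $T$, and at such a switch
\[
\left|\frac{\mu_k\,\partial_th_{\Omega(k)}(\xi)}{(b-1)u^{2b}}-(-1)^{\nu+1}\right|\le3\varepsilon .
\]
Lemma \ref{lem:words} yields
\[
\frac{(-1)^{N+1}T(\xi)}{(b-1)u^{2b}}\ge\sum_{\nu\ge N}(-1)^{\nu-N}\pi_\nu-3\varepsilon\sum_{\nu\ge N}\pi_\nu\ge\Big(p^2-\frac{12\varepsilon}p\Big)\pi_N=\frac{p^2}2\pi_N .
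\]
Finally, $\pi_N\ge p^{N+1}\ge p^2\lambda^{N-1}\ge p^2u^{b-a}$.
\end{proof}

We now compare the algorithm with a frozen process placed at an end of the segment. Fix $t^*\in\{-\tau,\tau\}$. For all $n$ from some $n_0\ge1$ on, let $\rho_n\in(0,u_0]$ be the least solution $u$ of $U(t^*,u)=A_n$. It exists by \eqref{eq:U} and continuity. The sequence $(\rho_n)$ is nonincreasing, and
\begin{equation}\label{eq:rho}
A_n/(3a)\le\rho_n^{2a-1}\le A_n/(pa).
\end{equation}
Put $\xi_n^*:=(t^*,\rho_n)$, and let $\xi(k)=(t(k),u(k))$ be the first two coordinates of $x(k)$.

\begin{lem}\label{lem:compare}
Almost surely,
\[
\sup_{n_0\le n_1\le n_2}\ \sum_{n=n_1}^{n_2}(t(3n)-t^*)\,T(\xi_n^*)<\infty .
\]
\end{lem}

\begin{proof}
The frozen process is an exact orbit of projections with a different forcing term. With $j=\Omega(k)$,
\begin{equation}\label{eq:exact}
(\xi,Y_{k+1}(\xi))=P_{X^j}\big(\xi+\mu_k(\xi)\nabla h_j(\xi),\ Y_k(\xi)\big).
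\end{equation}
Indeed, $Y_{k+1}=P_{K_j}(Y_k)+\mu_ke_j$, so the argument of $P_{X^j}$ minus the left-hand side equals $\mu_k(\nabla h_j(\xi),-e_j)+(0,Y_k-P_{K_j}(Y_k))$. This vector is normal to $X^j$ at $(\xi,Y_{k+1})$, because $h_j$ is convex and the inequality defining $X^j$ is active when $\mu_k>0$.

For $3n\le k\le3n+3$, put $r_k:=x(k)-(\xi_n^*,Y_k(\xi_n^*))$. For $k$ in block $n$, put $\eta_k:=(0,\alpha_k)-\mu_k(\xi^*_n)\nabla h_{\Omega(k)}(\xi_n^*)$, so that $\|\eta_k\|\le CA_n$ by \eqref{eq:rho}. Firm nonexpansivity, applied to \eqref{eq:it} and \eqref{eq:exact}, gives
\[
\|r_{k+1}\|^2\le\|r_k\|^2-\|\xi(k+1)-\xi(k)\|^2+2\langle\xi(k+1)-\xi_n^*,\eta_k\rangle .
\]
Introduce
\begin{align*}
\Lambda_n&:=\|x(3n)-(\xi_n^*,Y_{3n}(\xi_n^*))\|^2,&\beta_n&:=\xi(3n)-\xi_n^*,\\
\Theta_n&:=\textstyle\sum_{k=3n}^{3n+2}\|\xi(k+1)-\xi(k)\|^2,&\zeta_n&:=S_n(\xi_n^*)-\E[S_n(\xi_n^*)].
\end{align*}
By the choice of $\rho_n$, the $\eta_k$ of block $n$ sum to $-(T(\xi_n^*),0)-\zeta_n$. We sum over the block and then replace $\xi_n^*$ by $\xi^*_{n+1}$ at time $3n+3$. This gives
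\begin{equation}\label{eq:Lam}
\begin{split}
\Lambda_{n+1}&\le\Lambda_n-2(t(3n)-t^*)T(\xi_n^*)-2\langle\beta_n,\zeta_n\rangle\\
&\quad-\Theta_n+CA_n\sqrt{\Theta_n}+C'(\rho_n-\rho_{n+1}).
\end{split}
\end{equation}
Here $C'$ depends on $\sup_k\|x(k)\|$, which is almost surely finite by Proposition \ref{prop:basic}(i).

It remains to average out $\zeta_n$. Let $\mathcal G_n$ be generated by the blocks before block $n$. For $l\ge0$, recompute $S_{n+l}(\xi^*_{n+l})$ with the frozen process restarted from $0$ at time $3n$. The result is independent of $\mathcal G_n$. It differs from $S_{n+l}(\xi^*_{n+l})$ by at most $C\rho_{n+l}^{2a-1}\lambda^G$, where $G$ counts the permutations among blocks $n,\dots,n+l-1$. Since $\E[\lambda^G|\mathcal G_n]\le(1-p/2)^l$, we obtain $\|\E[\zeta_{n+l}|\mathcal G_n]\|\le C(1-p/2)^lA_n$. Therefore
\[
\chi_n:=\sum_{l\ge0}\E[\zeta_{n+l}|\mathcal G_n]\quad\text{and}\quad\Xi_n:=\zeta_n+\chi_{n+1}-\chi_n
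\]
have norm at most $CA_n$, and $\E[\Xi_n|\mathcal G_n]=0$. Moreover,
\[
-\langle\beta_n,\zeta_n\rangle=-\langle\beta_n,\Xi_n\rangle-\langle\beta_n,\chi_n\rangle+\langle\beta_{n+1},\chi_{n+1}\rangle+\langle\beta_n-\beta_{n+1},\chi_{n+1}\rangle,
\]
and the last term is at most $CA_n(\sqrt{\Theta_n}+\rho_n-\rho_{n+1})$. Substitute this into \eqref{eq:Lam} and use $CA_n\sqrt{\Theta_n}-\Theta_n\le C^2A_n^2/4$. With $\Psi_n:=\Lambda_n-2\langle\beta_n,\chi_n\rangle$ and a larger $C'$,
\[
2(t(3n)-t^*)T(\xi_n^*)\le\Psi_n-\Psi_{n+1}-2\langle\beta_n,\Xi_n\rangle+CA_n^2+C'(\rho_n-\rho_{n+1}).
\]
The sequence $(\Psi_n)$ is almost surely bounded. The vector $\beta_n$ is $\mathcal G_n$-measurable and its norm is at most the diameter of $B$, so the partial sums of $\langle\beta_n,\Xi_n\rangle$ form an $L^2$-bounded martingale. Summing from $n_1$ to $n_2$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:random}]
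We first choose $\lambda$. The sets $J_l:=\{n\colon2^{-l-1}<A_n\le2^{-l}\}$ are finite intervals of integers. The sums $\sum_{n\in J_l}A_n^q$ are unbounded as $l\to\infty$, since otherwise $q<\sigma$ would give $\sum_nA_n^\sigma<\infty$. Let $\mathcal L$ be an infinite set of positive integers along which these sums tend to infinity.

By \eqref{eq:rho}, for either choice of $t^*$,
\[
|\log(1/\rho_n^{b-a})-c_1l|\le c_2\quad(n\in J_l,\ n\geq n_0),\qquad c_1:=\frac{(b-a)\log2}{2a-1},
\]
where $c_2$ depends only on $a$, $b$, and $p$. Put $\omega:=1/\log(1/\lambda)$, and require $c_2\omega\le1/8$ in addition to \eqref{eq:small}. If $l$ is large and
\begin{equation}\label{eq:good}
|c_1\omega l-(N-1/2)|<1/8,
\end{equation}
then $u=\rho_n$ satisfies \eqref{eq:phase} for every $n\in J_l$.

Fix a parity and an integer $l_0$. The set of $\omega>0$ for which \eqref{eq:good} holds with some $l\in\mathcal L$, $l\ge l_0$, and some $N\ge1$ of that parity is open. It is also dense, because $\mathcal L$ is unbounded. By Baire's theorem, there are arbitrarily small $\omega$ for which \eqref{eq:good} holds for infinitely many $l\in\mathcal L$ with $N$ even, and for infinitely many with $N$ odd. Fix such an $\omega$. This choice depends on the order only through $p$. If $\alpha_k=\alpha_0(k+1)^{-s}$, then $\sum_{n\in J_l}A_n^q$ is of order $2^{l(1/s-q)}$. In that case $\mathcal L$ may contain all positive integers, and every sufficiently small $\omega$ works, since $c_1\omega<1/4$ suffices for both parities to occur infinitely often.

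Consider the indices $l\in\mathcal L$ that satisfy \eqref{eq:good} with $N$ of one parity. Take $t^*=\tau$ if $N$ is even and $t^*=-\tau$ if $N$ is odd. Since $|t(3n)|\le\tau$, Lemma \ref{lem:force} and \eqref{eq:rho} give, for large $l$,
\[
(t(3n)-t^*)T(\xi_n^*)\ge c\,|t(3n)-t^*|\,A_n^q\quad(n\in J_l).
\]
By Lemma \ref{lem:compare}, the sums of the left-hand side over $J_l$ are almost surely bounded. The weights $A_n^q$ vary by at most a factor $2^q$ on $J_l$, and their sum tends to infinity. Hence, along these indices,
\begin{equation}\label{eq:mean}
\frac1{|J_l|}\sum_{n\in J_l}|t(3n)-t^*|\to0\quad\text{almost surely}.
\end{equation}

It follows that $\limsup_kt(k)=\tau$ and $\liminf_kt(k)=-\tau$ almost surely. Proposition \ref{prop:basic}(i) gives $\dd(x(k),X^\star)\to0$, and \eqref{eq:up} gives $\|x(k+1)-x(k)\|\le2\dd(x(k),X^\star)+\alpha_k\to0$. These facts prove (i).

By bounded convergence, \eqref{eq:mean} also holds in expectation. Thus $t(k)$ tends to $\tau$ in $L^1$ along one deterministic subsequence and to $-\tau$ along another. This proves (ii).

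Finally, let $\alpha_k=\alpha_0(k+1)^{-s}$. Then $\min J_l/\max J_l\to2^{-1/s}<1/2$. By \eqref{eq:mean} and $t(k+1)-t(k)\to0$, the mean of $t(k)/t^*$ over $k\le3\max J_l$ is at least $1-2^{1-1/s}-o(1)$ along the indices associated with $t^*$. The arithmetic means of $t(k)$ therefore have a positive upper limit and a negative lower limit.
\end{proof}

\section{Convergence in periodic order}\label{sec:4}

We return to an arbitrary number of users and sets.

\begin{thm}\label{thm:periodic}
Suppose that Problem \ref{prob:1} is semialgebraic and that $(W(k))$ and $(\Omega_i(k))$ $(i\in V)$ are deterministic and periodic. Under Assumptions \ref{as:step} and \ref{as:net}, the sequences $(x_i(k))$ $(i\in V)$ generated by either version of Algorithm \ref{algo} converge to the same point of $X^\star$.
\end{thm}

In particular, with the problem and the step sizes of Theorem \ref{thm:random}, iteration \eqref{eq:it} converges for every periodic order that uses all three sets, however long the period. Shuffling the three sets once gives convergence, whereas reshuffling them before every sweep almost surely does not.

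\subsection{Proof of Theorem \ref{thm:periodic}}

Enlarge $Q$ so that it is a common period. Then $\iota_n=1$ for all $n$. Put $Z(l):=\prod_{i\in V}X_i^{\Omega_i(l)}$. For a constant step size $\alpha>0$, one period of the proximal version reads
\begin{equation}\label{eq:cycle}
\bm q_l:=\prox_{\alpha F}(W(l)\bm z_l),\qquad\bm z_{l+1}:=P_{Z(l)}(\bm q_l)\qquad(0\le l<Q).
\end{equation}

\begin{lem}\label{lem:cycle}
There exist $\bar\alpha>0$ and a bounded semialgebraic curve $\bm z_0(\alpha)$, $0<\alpha\le\bar\alpha$, such that $\bm z_Q=\bm z_0$ in \eqref{eq:cycle}.
\end{lem}

\begin{proof}
Let $\alpha$ be small. If $D(\bm z_0)\le1$, then $D(\bm z_Q)\le1+QM\alpha\le2$ by \eqref{eq:up}. If $D(\bm z_0)\ge1$, then Lemma \ref{lem:block} and \eqref{eq:growth} give
\[
D(\bm z_Q)^2\le D(\bm z_0)^2-\min\{2Q\theta\alpha,\ c\theta-2QM\alpha\}D(\bm z_0)+C\alpha^2\le D(\bm z_0)^2 .
\]
Thus the continuous map $\bm z_0\mapsto\bm z_Q$ preserves the compact convex set $\{D\le2\}$. It has a fixed point there by Brouwer's theorem, and Proposition \ref{prop:sa}(i) provides a semialgebraic choice.
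\end{proof}

We use these cycles as a reference for both versions of the algorithm. Put $\bm g_l^*:=(W(l)\bm z_l-\bm q_l)/\alpha\in\partial F(\bm q_l)$, and define
\begin{align*}
G_l(\bm e)&:=F(\bm q_l+\bm e)-F(\bm q_l)-\langle\bm g_l^*,\bm e\rangle,\\
\varphi_l(\bm e)&:=\begin{cases}\langle\bm z_{l+1}-\bm q_l,\bm e\rangle&\text{if }\bm z_{l+1}+\bm e\in Z(l),\\+\infty&\text{otherwise.}\end{cases}
\end{align*}
These functions depend on $\alpha$. They are convex, nonnegative, and zero at the origin, and $G_l$ is $2M$-Lipschitz. Expanding the squared distance shows that
\begin{equation}\label{eq:tilt}
P_{Z(l)}(\bm q_l+\bm r)=\bm z_{l+1}+\prox_{\varphi_l}(\bm r)\quad(\bm r\in\R^{dm}).
\end{equation}
The gap function
\[
\Phi(\alpha,\bm e):=\sum_{l=0}^{Q-1}\big(\alpha G_l(\bm e)+\hat\varphi_l(\bm e)\big)
\]
is nonnegative, semialgebraic, and continuous in $\bm e$. For large $n$, put $\bm\delta_n:=\bm x(nQ)-\bm z_0(\alpha_{nQ})$. This sequence is bounded by Proposition \ref{prop:basic}(i).

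\begin{lem}\label{lem:gap}
There is a summable sequence $\epsilon_n\geq0$ such that, uniformly for $\bm e$ in any bounded subset of $\Delta$,
\begin{equation}\label{eq:fejer}
\|\bm\delta_{n+1}-\bm e\|^2\le\|\bm\delta_n-\bm e\|^2+2\Phi(\alpha_{nQ},\bm e)+C\epsilon_n .
\end{equation}
Moreover, $\dd(\bm\delta_n,\Delta)\to0$ and $\sum_n\Phi(\alpha_{nQ},P_\Delta(\bm\delta_n))<\infty$.
\end{lem}

\begin{proof}
Fix $n$, write $\alpha:=\alpha_{nQ}$ and $\alpha':=\alpha_{(n+1)Q}$, and set
\[
\epsilon_n:=\alpha^2+(\alpha-\alpha')+\|\bm z_0(\alpha)-\bm z_0(\alpha')\|.
\]
This sequence is summable by Assumption \ref{as:step} and Proposition \ref{prop:sa}(ii). For $k=nQ+l$, define
\[
\bm r_l:=\bm x(k)-\bm z_l(\alpha),\qquad\bm r_l':=W(l)\bm r_l,\qquad\bm r_l'':=\bm r_l'+\alpha\bm g_l^*-\alpha_k\bm g(k).
\]
These vectors are bounded uniformly in $n$. We have $\bm r_0=\bm\delta_n$ and $\|\bm r_Q-\bm\delta_{n+1}\|\le\epsilon_n$. Also $\bm v(k)=\bm q_l+\alpha\bm g_l^*+\bm r_l'$, so \eqref{eq:tilt} gives $\bm r_{l+1}=\prox_{\varphi_l}(\bm r_l'')$.

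Apply \eqref{eq:sub} with $\bm y=\bm v(k)+\bm e-\bm r_l'$. By Lipschitz continuity of $F$,
\[
\langle\bm g(k)-\bm g_l^*,\bm e-\bm r_l'\rangle\le G_l(\bm e)-G_l(\bm r_l')+3M^2\alpha .
\]
Since $0\le\alpha-\alpha_k\le\epsilon_n$, it follows that
\begin{equation}\label{eq:obj}
\|\bm r_l''-\bm e\|^2\le\|\bm r_l'-\bm e\|^2+2\alpha\big(G_l(\bm e)-G_l(\bm r_l')\big)+C\epsilon_n .
\end{equation}
Chaining \eqref{eq:W}, \eqref{eq:obj}, and Proposition \ref{prop:prox}(ii) over one period proves \eqref{eq:fejer}.

For $\bm e=0$, use Proposition \ref{prop:prox}(iii) in place of (ii). This gives $\|\bm\delta_{n+1}\|^2\le\|\bm\delta_n\|^2-\Sigma_n+C\epsilon_n$, where
\[
\Sigma_n:=\sum_{l=0}^{Q-1}\big(w^2\Gamma_l(\bm r_l)+2\alpha G_l(\bm r_l')+2\hat\varphi_l(\bm r_l'')\big)\ge0 .
\]
Hence $(\Sigma_n)$ is summable. By \eqref{eq:W} and Proposition \ref{prop:prox}(i), all of $\bm r_l$, $\bm r_l'$, and $\bm r_l''$ lie within $C(\sqrt{\Sigma_n}+\alpha)$ of $\bm\delta_n$. Connectivity then gives $\dd(\bm\delta_n,\Delta)\le C(\sqrt{\Sigma_n}+\alpha)$, so these vectors also lie within $C(\sqrt{\Sigma_n}+\alpha)$ of $P_\Delta(\bm\delta_n)$. Lipschitz continuity of $G_l$ and Proposition \ref{prop:prox}(i) now yield $\Phi(\alpha,P_\Delta(\bm\delta_n))\le C(\Sigma_n+\alpha^2)$, which is summable.
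\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:periodic}]
Let $K$ be the set of cluster points of $(\bm\delta_n)$. It is a nonempty compact subset of $\Delta$. Fix $\eta>0$, cover $K$ by finitely many open balls of $\Delta$ with radius $\eta$ and centers in $K$, and let $O$ be the union of their closures. Then $O$ is compact and semialgebraic, and $P_\Delta(\bm\delta_n)\in O$ for large $n$.

By Proposition \ref{prop:sa}(i), there is a semialgebraic curve $\bm e(\alpha)$ that minimizes $\Phi(\alpha,\cdot)$ over $O$. Put $\bm e_n:=\bm e(\alpha_{nQ})$. Minimality and Lemma \ref{lem:gap} give $\sum_n\Phi(\alpha_{nQ},\bm e_n)<\infty$. Proposition \ref{prop:sa}(ii) gives $\sum_n\|\bm e_{n+1}-\bm e_n\|<\infty$, so $\bm e_n$ converges to some $\bm e_\infty\in O$.

By \eqref{eq:fejer}, $\|\bm\delta_{n+1}-\bm e_{n+1}\|^2$ exceeds $\|\bm\delta_n-\bm e_n\|^2$ by at most a summable amount. Therefore $\|\bm\delta_n-\bm e_\infty\|$ converges, and all points of $K$ are at the same distance from $\bm e_\infty$. One of them is within distance $\eta$, so the diameter of $K$ is at most $2\eta$.

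Since $\eta$ is arbitrary, $(\bm\delta_n)$ converges. The sequence $\bm z_0(\alpha_{nQ})$ converges by Proposition \ref{prop:sa}(ii), and hence so does $\bm x(nQ)$. Its limit lies in $Z^\star$ by Proposition \ref{prop:basic}(i), and \eqref{eq:up} extends the convergence to all $k$.
\end{proof}

\section{Conclusion and future work}\label{sec:5}

Without linear regularity, the order in which the constraints are visited can decide whether projected proximal and subgradient algorithms converge. On semialgebraic problems with bounded solution sets, periodic order works for every step size sequence in Assumption \ref{as:step}. Independent sampling and random reshuffling work on all such problems exactly when the step sizes lie in every $\ell^\sigma$ with $\sigma>1$. Among the rules $\alpha_0(k+1)^{-s}$, this leaves only $s=1$, the rule used in the experiments of \cite{iiduka}. The failure concerns the iterates themselves, since their distance to the solution set still tends to zero.

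The constants in \eqref{eq:small} were chosen to keep the proof short, and they make the oscillation far too slow to observe numerically. We have not determined how fast it can be made, whether the dimension four can be lowered, or whether it can occur with convex quadratic constraints alone.

\end{document}
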